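# Improved Upper and Lower Bounds on the Smoothed Complexity of the Hartigan–Wong Method for k-Means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of iterations of the Hartigan–Wong method for $k$-means clustering on $n$ points of $[0,1]^d$ perturbed by Gaussian noise of standard deviation $\sigma$. Manthey and van Rhijn bounded its expectation by $k^{12kd}\cdot\operatorname{poly}(n,k,d,1/\sigma)$. First, we show that no polynomial bound holds in their model, even for six clusters: for every fixed $k\ge 6$, a perturbed instance can admit an improving sequence of length $n^{\Omega(k\log n/\log\log n)}$. Second, as our main result, we improve the upper bound to $(k\Lambda)^{O(\Lambda)}\cdot\operatorname{poly}(n,d,1/\sigma)$, where $\Lambda=\min\{k\sqrt d,(kn)^{1/3},\sqrt n\}$. The smoothed running time is therefore subexponential in $d$ for every fixed $k$, and subexponential in $n$ for all $k$.

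## 1 Introduction

The $k$-means problem asks for a partition of $n$ points in $\mathbb R^d$ into $k$ clusters with the least total squared distance between the points and their cluster centroids. In practice it is usually attacked by local search. The best-known heuristic, Lloyd's method [7], can need exponentially many iterations in the plane [15]. Such instances are fragile: Arthur, Manthey and Röglin [1] proved that the expected number of iterations becomes polynomial once Gaussian noise is added to the points.

The Hartigan–Wong method [5] transfers one point at a time to another cluster, for as long as some transfer lowers the objective. Telgarsky and Vattani [14] showed that it can escape from local optima of Lloyd's method, and conjectured that its smoothed complexity is polynomial too. Its worst case is poor. Manthey and van Rhijn [10] found improving sequences of exponential length on the line, and Manthey, Morawietz, van Rhijn and Sommer [9] proved that finding a local optimum is PLS-complete already for $k=2$.

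The best smoothed bound for general $k$ that we know of is $k^{12kd}\cdot\operatorname{poly}(n,k,d,1/\sigma)$, proved in [10] for $4kd\le n$. We use the same model. The points are independent Gaussian vectors with arbitrary means in $[0,1]^d$ and covariance $\sigma^2I$, where by scaling we may assume $\sigma\le1$. The running time $T$ is the length of the longest improving sequence on the perturbed points. It thus covers every initial clustering and every pivot rule.

We prove two results. Manthey and van Rhijn asked whether their factor $k^{O(kd)}$ can be replaced by a polynomial. Our first result shows that it cannot, even when the number of clusters is constant.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for every fixed $k\ge6$. For infinitely many $n$, there are $n$ means in $[0,1]^d$ with $d\le n$, and a standard deviation $\sigma\in[1/n,1]$, such that with probability $1-o(1)$,*
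$$T\ge n^{ck\log n/\log\log n}.$$

Our second and main result shows that the exponent $kd$ can nevertheless be reduced substantially.

**Theorem 2.** *Let $2\le k\le n$, $d\ge1$ and $0<\sigma\le1$, and put*
$$\Lambda=\min\bigl\{k\sqrt d,\ (kn)^{1/3},\ \sqrt n\bigr\}.$$
*For every choice of means in $[0,1]^d$,*
$$\mathbb E(T)\le (k\Lambda)^{O(\Lambda)}\cdot\operatorname{poly}(n,d,1/\sigma),$$
*where all implied constants are absolute. In particular, $\mathbb E(T)\le(kd)^{O(k\sqrt d)}\cdot\operatorname{poly}(n,1/\sigma)$.*

Compared with [10], the logarithm of the superpolynomial factor drops from $\Theta(kd\log k)$ to $O(k\sqrt d\log(kd))$. For fixed $k$, the bound is now polynomial up to dimension $O((\log n/\log\log n)^2)$, instead of $O(\log n)$. Moreover, the earlier bound is no better than the trivial $k^n$ once $kd\ge n/12$. The factor in Theorem 2 is $2^{O(n^{1/3}\log n)}$ for fixed $k$ and $2^{O(\sqrt n\log n)}$ for all $k$, in every dimension.

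Theorem 2 applies to all pivot rules and initial clusterings. The sequence in Theorem 1, on the other hand, uses a particular order of moves and an initial clustering that depends on the perturbed points.

## 2 Preliminaries and Notation

The points are $x_1,\dots,x_n$, and we often identify a point with its index. A *clustering* is a surjection $v:[n]\to[k]$. Its $i$-th cluster has size $n_i(v)$, sum $S_i(v)$ and center $\operatorname{cm}_i(v)=S_i(v)/n_i(v)$. The *potential* is
$$\Phi(v)=\sum_{p=1}^n\|x_p-\operatorname{cm}_{v(p)}(v)\|^2=\sum_{p=1}^n\|x_p\|^2-\sum_{i=1}^k\frac{\|S_i(v)\|^2}{n_i(v)}.\tag{1}$$

Two clusterings are *neighbors* if they differ at exactly one point. Passing to a neighbor is a *move*, and its *gain* is the resulting decrease in $\Phi$. A sequence of moves is *improving* if all its gains are positive. Emptying a cluster never has positive gain [10], so surjectivity is no restriction. An improving sequence cannot repeat a clustering, and hence $T\le k^n$.

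We use three elementary facts about Gaussian vectors.

**Lemma 3.** *Let $X$ be Gaussian with arbitrary mean and covariance $\varsigma^2I$.*

*(a) The probability that $X$ is within distance $t$ of a fixed subspace of codimension $j$ is at most $(t/\varsigma)^j$.*

*(b) For fixed $a\neq0$, $b$ and $c$, we have $\mathbb P\bigl(|a\|X\|^2+\langle b,X\rangle+c|\le t\bigr)\le2\sqrt{t/|a|}/\varsigma$.*

*(c) Given the sum of $j\ge2$ independent such vectors, each of them is Gaussian with covariance $(1-1/j)\varsigma^2I$.*

*Proof.* Each coordinate of $X$ has density at most $1/(\sqrt{2\pi}\varsigma)$. For (a), apply this to $j$ orthonormal directions perpendicular to the subspace. For (b), fix all coordinates but one. The remaining coordinate must then lie in a set of measure at most $2\sqrt{2t/|a|}$. For (c), the deviations from the average are independent of the sum and have the stated covariance. ∎

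We also need the multiclass version of the Sauer–Shelah lemma.

**Lemma 4** (Natarajan [11]; see [12, Lemma 29.4]). *Let $W\subseteq[k]^A$ with $|W|>(|A|k^2)^D$. Then there are a set $Z\subseteq A$ of size $D$ and labels $\operatorname{home}(p)\ne\operatorname{away}(p)$ for $p\in Z$ with the following property. For every $Z'\subseteq Z$, some $v\in W$ agrees with $\operatorname{away}$ on $Z'$ and with $\operatorname{home}$ on $Z\setminus Z'$.*

Sections 3 and 4 are independent of each other, and each has its own parameters.

## 3 Superpolynomial Lower Bound

In this section we describe the instance and the sequence behind Theorem 1. Like the worst-case constructions in [10, 15], the sequence runs a counter. Here, however, its gains are far smaller than the noise, so we cannot fix them by choosing coordinates. Instead we supply many more points than we need, and the initial clustering selects subsets whose sums have the right inner products.

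The construction has three parts.

- The *memory* stores the counter. Its levels grow geometrically in size, which allows high levels to be chosen so that they do not affect moves at low levels. Many levels can then share three clusters, and there are only polynomially many different kinds of increment.
- The *catalyst* consists of points that move during an increment and return afterwards. It spreads the gain of the increment over all its moves.
- The *ballast* consists of points that never move. It places the cluster centers where we need them.

The proof that the points can be selected so that the sequence is improving is in Appendix A.

### 3.1 Formal Construction

Let $g=\lfloor k/3\rfloor-1\ge1$, and let $\beta$ be an integer that is sufficiently large in terms of $k$. Put
$$R=2^\beta,\quad L=\Bigl\lfloor\frac{\beta}{5\log_2\beta}\Bigr\rfloor,\quad K=R^3,\quad d=R^{20},\quad N=d^3,\quad\sigma=d^{-1/2}=R^{-10}.$$
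We use means in $[-d,d]^d$ and rescale at the end of the proof.

**Memory.** The counter has $gL\beta\le\beta^2$ bits, numbered from $0$ in order of significance. They are divided into *levels* $1,\dots,gL$ of $\beta$ consecutive bits. The levels are divided into $g$ *banks* of $L$ consecutive levels. Each bank owns a *left*, a *middle* and a *right* cluster.

Each bit has four *blocks* of points: a left and a right block for each of the values $0$ and $1$. In the $i$-th level of a bank, every block has $\beta^{4i}$ points. There are thus at most $5g\beta\cdot\beta^{4L}\le R^{0.9}$ memory points.

A bit *shows* the value $z$ if both of its blocks of value $z$ are in the middle cluster of its bank, its other left block is in the left cluster, and its other right block is in the right cluster.

**Types.** An increment of the counter has *type* $(l,r)$ if, just before it, all bits below level $l$ show $1$ and level $l$ shows the binary number $r<R-1$. There are at most $gLR$ types. The type determines which memory points must change cluster, and all of them belong to levels at most $l$.

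For each type, fix an order of these points. Each point in turn moves to an additional *work* cluster and then on to its destination. This gives $\mu\le2R^{0.9}$ *memory steps*, where $\mu$ depends on the type.

**Catalyst.** Each type has its own points $y_1,\dots,y_{\mu K}$, divided into $\mu$ consecutive blocks of size $K$. One further point $y_0$, the *switch*, is shared by all types. Between increments, all these catalyst points are in an additional *store* cluster. Memory and catalyst points are called *active*. There are at most $R^5$ active points.

**Increment.** An increment consists of the following moves, of which there are at most $R^4$.

1. Move $y_0$ from the store cluster to the work cluster.
2. For $u=1,\dots,\mu$: move $y_{(u-1)K+1},\dots,y_{uK}$ to the work cluster in this order, and then perform the $u$-th memory step.
3. Move $y_0$ back to the store cluster.
4. Move $y_{\mu K},\dots,y_1$ back to the store cluster in this order.

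**Ballast.** Each memory cluster and the work cluster has $N$ ballast points. The store cluster has just enough ballast to give it size $N$ between increments.

**The instance.** Every block and every ballast is selected from its own *pool*. The pool for a block of size $N'$ consists of $N'N^2$ points of mean $0$. The pool for a ballast has $N^3$ points at each of the means $0,\pm de_1,\dots,\pm de_d$. The switch is a single point of mean $0$. There are at most $R^2$ pools, and $N^3\le n\le R^{201}$.

**Initialization.** All bits show $0$ and the catalyst is in the store cluster. The unselected points fill the remaining $k-3g-2\ge1$ clusters, which are never touched. The sequence then performs $2^{gL\beta}-1$ increments.

## 4 Smoothed Analysis

The analysis in [10], which builds on that of Etscheid and Röglin [4], guesses the cluster centers on a grid. It pays for this guess with the first moves of $\Theta(kd)$ points. A factor $k^{\Theta(kd)}$ is lost twice, once in a union bound and once in the length of a sequence, because these points have that many configurations.

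We keep the grid and the first moves. The new step is to show that very few of those configurations can be reached while the potential stays almost constant. For this we consider the gradient of $\Phi(v)$ with respect to the moving points.

- Only few clusterings have gradients near any one low-dimensional subspace (Lemma 6).
- Hence a large connected set of clusterings contains a chain whose gradients are robustly independent, and there are few such chains.
- The potential is very unlikely to be almost constant along any of these chains (Lemma 7).

### 4.1 Technical Preliminaries

We choose the parameters in two ways, with $m=24s$ in both cases.

*Case I: $k\le\sqrt n$.* Here $\Lambda=\min\{k\sqrt d,(kn)^{1/3}\}\ge k$. Put
$$\Delta=\lceil\Lambda/k\rceil,\qquad s=k\Delta^2,\qquad D=97k(2\Delta+1),\qquad M=(mk^2)^D.$$
Since $\Delta\le\lceil\sqrt d\rceil$ and $\Lambda\ge k$, we have
$$\Delta\le d,\qquad\Delta^2\le4d,\qquad k\Delta\le2\Lambda.\tag{2}$$

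*Case II: $k>\sqrt n$.* Here $\Lambda=\sqrt n$. Put $s=\lceil\sqrt n\rceil$ and $M=k^m$.

In both cases $s\ge2$ and
$$s\ge\min\{kd,\ n/\Lambda\}.\tag{3}$$
Indeed, in Case I we have $s\ge\Lambda^2/k$, and $\Lambda^2/k$ equals $kd$ or $n/\Lambda$.

Let $B=(k\Lambda)^\Lambda nd/\sigma$, so that $M=B^{O(1)}$. Our goal is $\mathbb E(T)=B^{O(1)}$. Fix any $\eta$ with $0<\eta\le B^{-C}$, where $C$ is an absolute constant. The constants hidden in $O(\cdot)$ will not depend on $C$. We take $C$ so large that each of the finitely many factors $B^{O(1)}$ below is at most $\eta^{-1/2}$.

Let $\rho=4nd$. A standard Gaussian vector in $\mathbb R^{nd}$ has norm above $\sqrt{nd}+2n$ with probability at most $e^{-2n^2}\le k^{-n}$. In particular, with probability at least $1-k^{-n}$, all points have norm at most $\rho$.

Throughout, $A\subseteq[n]$ denotes a set of at most $m$ points, which are the ones allowed to move. A *frame* is a map $f:[n]\setminus A\to[k]$, and $V(A,f)$ is the set of clusterings that extend $f$.

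**Lemma 5.** *For each $A$ there is a family $\mathcal F_A$ of at most $\eta^{-6s}$ frames, depending only on the points outside $A$, with the following property. If all points have norm at most $\rho$, then for every frame $f$ there is $f'\in\mathcal F_A$ such that replacing $f$ by $f'$ turns each $v\in V(A,f)$ into a clustering $v'$ with $|\Phi(v)-\Phi(v')|\le\eta^4$.*

*Proof.* If some point outside $A$ has norm above $\rho$, let $\mathcal F_A$ be empty. Otherwise, tile $\mathbb R^d$ by cubes of diameter $\eta^5$. Call two frames equivalent if, for every $i$, they give label $i$ to equally many points and the two sums of these points lie in the same cube. Let $\mathcal F_A$ contain the lexicographically first frame of each class.

The number of classes is at most $(B^{O(1)}\eta^{-5})^{kd}\le\eta^{-6kd}$. It is also at most $k^n\le B^{n/\Lambda}$. By (3), it is at most $\eta^{-6s}$. Passing to an equivalent frame preserves all cluster sizes and, by (1), changes the potential by at most $2k\rho\eta^5\le\eta^4$. ∎

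A *start* is a triple $(A,f,v_0)$ with $f\in\mathcal F_A$ and $v_0\in V(A,f)$. Given a start, we call $v\in V(A,f)$ *flat* if
$$|\Phi(v)-\Phi(v_0)|\le3\eta^4.$$
A *flat walk* is a sequence of moves from $v_0$, not necessarily improving, that visits only flat clusterings. The *plateau* of the start is the set of clusterings visited by flat walks.

### 4.2 Approximating Gradients by Subspaces

For $v\in V(A,f)$, define
$$c(v)=\bigl(\operatorname{cm}_{v(p)}(v)\bigr)_{p\in A}\in(\mathbb R^d)^A.$$
The gradient of $\Phi(v)$ with respect to $x_A=(x_p)_{p\in A}$ is $2(x_A-c(v))$. The next lemma is the source of the square root in Theorem 2.

**Lemma 6.** *In Case I, the following holds with probability at least $1-\eta^6$. For every $A$, every $f\in\mathcal F_A$ and every linear subspace $U\subseteq(\mathbb R^d)^A$ of dimension at most $m$, at most $M$ clusterings $v\in V(A,f)$ satisfy $\operatorname{dist}(c(v),U)\le2\eta$.*

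*Proof.* We extract from any violation a combinatorial pattern, and then show that each pattern is unlikely to arise in this way.

*The pattern.* Suppose that a set $W\subseteq V(A,f)$ of more than $M$ clusterings satisfies the distance bound. Lemma 4 gives a set $Z\subseteq A$ of size $D$ with home and away labels. Group points of $Z$ that have the same home label into blocks of size $2\Delta+1$. Fewer than $k(2\Delta+1)$ points are left over, so we can form $96k$ blocks.

Divide each block into one *anchor*, $\Delta$ *probes* and $\Delta$ *shifts*. For each probe $p$ and each shift $q$ of the same block, choose $v_{pq}\in W$ in which $p$ and $q$ are away and all other points of $Z$ are at home. This selects $96k\Delta^2=4m$ clusterings.

The *pattern* consists of $Z$, ordered so as to indicate blocks and roles, together with its labels and the clusterings $v_{pq}$. Given $A$ and $f$, there are at most $Mk^{4m^2}$ patterns.

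*Many blocks are degenerate.* Write $o(p)$ for the anchor in the block of $p$, and put
$$u_{pq}=c(v_{pq})_p-c(v_{pq})_{o(p)}.$$
Let $Q_p$ be the $\Delta\times d$ matrix with rows $u_{pq}$. Consider the linear map $H$ given by $(Hz)_p=z_p-z_{o(p)}$, with one component for each probe. Its norm is at most $\sqrt{2\Delta}\le n$.

In $v_{pq}$, every probe other than $p$ shares a cluster with its anchor. Hence $Hc(v_{pq})$ equals $u_{pq}$ in component $p$ and vanishes elsewhere. These $4m$ vectors are therefore the rows of the block-diagonal matrix $Q=\operatorname{diag}(Q_p)$.

Each row is within $2n\eta$ of the subspace $HU$. So $Q$ is within Frobenius distance $\tau=4n\sqrt m\,\eta$ of a matrix of rank at most $m$, and at most $m$ of its singular values exceed $\tau$.

Call $p$ *thin* if at most $\Delta/2$ singular values of $Q_p$ exceed $\tau$. A block with no thin probe contributes more than $\Delta^2/2$ singular values above $\tau$. There are thus at most $2m/\Delta^2=48k$ such blocks, and
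$$\text{at least }48k\text{ blocks contain a thin probe.}\tag{4}$$
This statement no longer involves $U$.

*The probability for one pattern.* Fix $A$, the points outside $A$, a frame $f\in\mathcal F_A$ and a pattern. Condition on all points that are neither anchors nor shifts. For each block, condition also on the sum of its anchor and its shifts. The blocks remain independent. We never reveal an anchor, so by Lemma 3(c) each shift, given any set of other shifts, is a spherical Gaussian of variance at least $\sigma^2/2$.

In $v_{pq}$, the anchor and the shifts of each block lie in one cluster, with the sole exception of $q$. All cluster sums are therefore fixed, apart from a term $-x_q$ in cluster $\operatorname{home}(q)$ and a term $+x_q$ in cluster $\operatorname{away}(q)$. The vector $u_{pq}$ is the center of cluster $\operatorname{away}(p)$ minus the center of cluster $\operatorname{home}(p)=\operatorname{home}(q)$. Consequently,
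$$u_{pq}=a_{pq}+\kappa_{pq}x_q,\qquad\text{with }a_{pq}\text{ and }\kappa_{pq}\ge1/n\text{ fixed.}\tag{5}$$

If $p$ is thin, then $Q_p$ is within operator norm $\tau$ of a matrix of rank $j\le\Delta/2$. Choose $j$ rows of the latter matrix that span a parallelepiped of maximal volume. By Cramer's rule, its other rows are combinations of these with coefficients in $[-1,1]$. Hence there are $j$ rows of $Q_p$ such that every other row is within $(j+1)\tau\le\Delta\tau$ of their span. By (2), this span has codimension at least $d/2$.

There are at most $2^\Delta$ choices for this set of rows. Reveal them first, and then reveal the remaining rows, at least $\Delta/2$ in number, one at a time. By (5) and Lemma 3(a), a given block contains a thin probe with probability at most
$$\Delta\,2^\Delta(2n\Delta\tau/\sigma)^{\Delta d/4}\le(B^{O(1)}\eta)^{\Delta d/4}.$$
By independence of the blocks, (4) has probability at most $2^{96k}(B^{O(1)}\eta)^{12k\Delta d}$.

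*The union bound.* There are at most $(n+1)^m\eta^{-6s}Mk^{4m^2}$ choices of $A$, $f$ and the pattern. By (2), we have $s\le k\Delta d$ and
$$m^2=576\,k^2\Delta^4=O(\Lambda\cdot k\Delta d).$$
Since $k^\Lambda\le B$, the number of choices is at most $B^{O(k\Delta d)}\eta^{-6k\Delta d}$. The total failure probability is at most $(B^{O(1)}\eta)^{6k\Delta d}\le\eta^{3k\Delta d}\le\eta^6$. ∎

### 4.3 Analyzing Sequences

We now show that plateaus are small. The proof exposes the noise in two stages, a device also used by Spielman and Teng [13]. Its counting of chains is in the spirit of the container argument of Kleitman and Winston [6].

**Lemma 7.** *With probability at least $1-2\eta^6-k^{-n}$, every plateau has at most $M$ elements.*

*Proof.* In Case II, $|V(A,f)|\le k^m=M$ and there is nothing to prove. Consider Case I.

*Linearization.* Write $x_p=x_p'+\eta^2\xi_p$, where $x_p'$ is Gaussian with covariance $(\sigma^2-\eta^4)I$, the vector $\xi_p$ is standard Gaussian, and all these vectors are independent. With probability at least $1-k^{-n}$, the vector $\xi\in\mathbb R^{nd}$ has norm at most $\rho$.

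Given $A$, let $\tilde x_p=x_p'$ for $p\in A$ and $\tilde x_p=x_p$ otherwise. Let $\tilde\Phi$ and $\tilde c$ refer to the points $\tilde x$. Then $\tilde x$ determines $\mathcal F_A$ and is independent of $\xi_A$.

We have $\Phi(v)=\|(I-\Pi_v)x\|^2$, where $\Pi_v$ is the orthogonal projection of $\mathbb R^{nd}$ that replaces each point by its cluster center. Extending $\xi_A$ by zeros, we obtain
$$\Phi(v)=\tilde\Phi(v)+2\eta^2\langle\tilde x_A-\tilde c(v),\xi_A\rangle+\eta^4\|(I-\Pi_v)\xi_A\|^2.$$
Suppose that $\|\xi\|\le\rho$. Then $\|c(v)-\tilde c(v)\|\le\eta^2\rho\le\eta$ for all $v$, and every flat $v$ satisfies
$$\Bigl|\langle\tilde c(v)-\tilde c(v_0),\xi_A\rangle-\frac{\tilde\Phi(v)-\tilde\Phi(v_0)}{2\eta^2}\Bigr|\le\rho^2\eta^2.\tag{6}$$

*Chains.* Fix $A$, $\tilde x$ and $f\in\mathcal F_A$. Given $v_0,\dots,v_{j-1}\in V(A,f)$, let
$$W_j=\bigl\{v\in V(A,f):\operatorname{dist}\bigl(\tilde c(v),\operatorname{span}\{\tilde c(v_0),\dots,\tilde c(v_{j-1})\}\bigr)\le\eta\bigr\}.$$
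Call a sequence $v_0,\dots,v_m$ in $V(A,f)$ a *chain* if, for every $j\in[m]$,

- $|W_j|\le M$, and
- $v_j$ is not in $W_j$ but has a neighbor in $W_j$.

The set of chains does not depend on $\xi_A$. There are at most $k^m$ choices for $v_0$ and at most $Mmk$ choices for each later element.

In a chain, each vector $\tilde c(v_j)-\tilde c(v_0)$ has distance more than $\eta$ from the span of the earlier such vectors. Its inner product with $\xi_A$, given the earlier inner products, is therefore Gaussian with standard deviation more than $\eta$. So (6) holds for all of $v_1,\dots,v_m$ with probability at most $(\rho^2\eta)^m$. The probability that this happens for some $A$, some $f$ and some chain is at most
$$(n+1)^m\,\eta^{-6s}\,k^m(Mmk)^m(\rho^2\eta)^m\le(B^{O(1)}\eta)^{18s}\le\eta^6.$$

*A large plateau contains a chain.* Suppose that $\|\xi\|\le\rho$, that the conclusion of Lemma 6 holds, and that the plateau of $(A,f,v_0)$ has more than $M$ elements. Assume $v_0,\dots,v_{j-1}$ have been chosen, where $j\le m$.

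For $v\in W_j$, the vector $c(v)$ is within $2\eta$ of a fixed subspace of dimension at most $m$. Hence $|W_j|\le M$. Since $v_0\in W_j$, some flat walk starts in $W_j$ and leaves it. Let $v_j$ be its first clustering outside $W_j$.

This produces a chain of flat clusterings, and all of them satisfy (6). Adding up the three failure probabilities proves the lemma. ∎

Next we bound the number of points that move in a flat walk. This is the first-move argument of [10], except that the union bound ranges over a plateau instead of over all configurations.

**Lemma 8.** *With probability at least $1-\eta^6$, there is no start with $|A|=m$ whose plateau has at most $M$ elements and which has a flat walk moving every point of $A$.*

*Proof.* Suppose we are given such a start and such a walk.

*Ordering the points.* Call $p\in A$ *lonely* if it forms a singleton cluster of $v_0$. The *debut* of a lonely point is the first move into its cluster, which must precede its own first move. The debut of any other point of $A$ is its first move. A move is the debut of at most one point of each kind. List $A$ as $p_1,\dots,p_m$ in order of debut, putting the lonely point last in case of a tie.

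Let $\mathcal G_j$ be the information consisting of

- the sums of all clusters of $v_0$ other than those of lonely points,
- the points $x_{p_1},\dots,x_{p_j}$, and
- in Case I only, the points outside $A$.

Call $j$ *free* if $\mathcal G_{j-1}$ does not determine $x_{p_j}$. This depends only on $v_0$ and the list. For free $j$, Lemma 3(c) shows that $x_{p_j}$, given $\mathcal G_{j-1}$, is a spherical Gaussian of variance at least $\sigma^2/2$.

Let $\ell$ be the number of lonely points. Their indices are free. Every other cluster contains at most one point whose index is not free. In Case II it can contain one only if it lies entirely in $A$, and then it has at least two points of $A$. In Case I we have $\ell\le k\le m/24$. So in both cases at least $(m-\ell)/2$ non-lonely points have free indices.

Call a free index $j$ *useful* if no later point of the list has the same debut as $p_j$. All lonely points have useful indices, and at most $\ell$ free indices are not useful. The number of useful indices is thus at least $\max\{\ell,(m-\ell)/2\}\ge m/3=8s$.

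*One event for each index.* Let $K_j$ be the set of clusterings that agree with $v_0$ outside $\{p_1,\dots,p_j\}$ and in which all lonely points among $p_{j+1},\dots,p_m$ are still alone. By (1), $\mathcal G_j$ determines $\Phi(v)-\Phi(v_0)$ for all $v\in K_j$.

Let $P_j$ be the set of clusterings visited by flat walks that stay in $K_{j-1}$. It is a subset of the plateau and is determined by $\mathcal G_{j-1}$. Let $E_j$ be the event that $|P_j|\le M$ and that some $v\in P_j$ has a flat neighbor $w\in K_j\setminus K_{j-1}$. This event is determined by $\mathcal G_j$. It occurs for every useful $j$, as the debut of $p_j$ shows.

Now let $j$ be free, and consider neighbors $v\in P_j$ and $w\in K_j\setminus K_{j-1}$. Given $\mathcal G_{j-1}$, the difference $\Phi(w)-\Phi(v_0)$ equals $a\|x_{p_j}\|^2$ plus a fixed affine function of $x_{p_j}$, with $|a|\ge1/n$. To see this, we distinguish two cases.

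- If $p_j$ is not lonely, it moves from a cluster $i$ to a cluster $i'$ whose sums in $v$ are known. By (1), $a=-\frac1{n_i(v)-1}-\frac1{n_{i'}(v)+1}$.
- If $p_j$ is lonely, a known point leaves a cluster of known sum and joins $p_j$. Then $a=\frac12$.

Lemma 3(b) and a union bound over at most $Mmk$ pairs $(v,w)$ give
$$\mathbb P(E_j\mid\mathcal G_{j-1})\le B^{O(1)}\eta^2.$$

*The union bound.* There are at most $n^m$ lists. In Case I we fix the points outside $A$ and range over $\mathcal F_A$. In Case II we range over all frames, of which there are at most $k^n\le B^s$. Either way there are at most $\eta^{-6s}$ frames. There are then at most $k^m$ choices of $v_0$ and at most $2^m$ sets of $8s$ free indices. The total probability is at most
$$(2nk)^m\,\eta^{-6s}\,(B^{O(1)}\eta^2)^{8s}\le(B^{O(1)}\eta)^{10s}\le\eta^6.\qquad∎$$

The main result now follows by the usual potential argument.

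*Proof of Theorem 2.* With probability at least $1-3\eta^6-2k^{-n}$, all points have norm at most $\rho$ and the conclusions of Lemmas 7 and 8 hold. We claim that every improving sequence of $M$ moves then has total gain more than $\eta^4$.

Suppose some such sequence has total gain at most $\eta^4$. If at least $m$ distinct points move, truncate it just after the $m$-th of them first moves. Let $A$ be the set of points that move in the remaining sequence. Replacing the frame as in Lemma 5 turns the sequence into a flat walk. If fewer than $m$ points move, this walk visits $M+1$ distinct clusterings, contradicting Lemma 7. Otherwise it moves all $m$ points of $A$, contradicting Lemmas 7 and 8 together. This proves the claim.

Since $0\le\Phi\le n\rho^2$, the claim gives $T\le M(n\rho^2\eta^{-4}+1)\le\eta^{-5}$. As $\eta\le B^{-C}$ was arbitrary,
$$\mathbb P(T>t)\le3t^{-6/5}+2k^{-n}\qquad\text{for all }t\ge B^{5C}.$$
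Using $T\le k^n$, we conclude that
$$\mathbb E(T)\le B^{5C}+\int_1^\infty3t^{-6/5}\,dt+2=B^{5C}+17.$$
Inserting $B=(k\Lambda)^\Lambda nd/\sigma$ completes the proof. ∎

## 5 Discussion

For every fixed $k\ge6$, and with $d$ and $1/\sigma$ polynomial in $n$, our results place the smoothed complexity of the Hartigan–Wong method between $n^{\Omega(\log n/\log\log n)}$ and $2^{O(n^{1/3}\log n)}$. We have not closed this gap.

**Lower-bound construction.** Each level of a bank is larger than the previous one by a polylogarithmic factor, because its blocks must satisfy one equation for every point below them. This limits a bank to $O(\log n/\log\log n)$ levels, so a much longer sequence would need a different kind of memory. Theorem 1 does not address $k\le5$, a prescribed pivot rule, or a random initial clustering.

**Improving the smoothed bound.** We have not optimized constants, and for bounded $d$ the term $k\sqrt d$ gains nothing over [10]. The square root arises because a shattered set yields quadratically many clusterings $v_{pq}$, and their number must exceed the $\Theta(kd)$ parameters that describe a frame. Lemma 6 uses neither that a plateau is connected nor that its clusterings have almost the same potential. A stronger bound might come from using these two properties there.

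## A Proof of Theorem 1

We use the notation of Section 3, and put $\gamma=2^{-2\beta^2}$ and $\epsilon=2^{-3\beta^2}$. The *energy* of a cluster with sum $S$ and size $n'$ is $\|S\|^2/n'$. By (1), the gain of a move is the increase in total energy.

For a set $C$ of points and a real function $h$ on points, write
$$\Sigma C=\sum_{x\in C}x,\qquad q(C)=\|\Sigma C\|^2-\sum_{x\in C}\|x\|^2,\qquad h(C)=\sum_{x\in C}h(x).$$

**Selecting points.** Lueker [8] showed that random subset sums approximate a target to exponential precision. Multidimensional versions were proved by the second moment method in [2, 3]. We need a version in which few points are selected from a large pool, and prove it by the same method.

**Lemma 9.** *Let $r\ge2$, $0<\epsilon\le1$ and $r\ge D\ln(2r/\epsilon)$, and fix $z\in\mathbb R^D$ with $\|z\|\le r$. Consider $r$ rows, each consisting of $w$ standard Gaussian vectors in $\mathbb R^D$, all independent. With probability at least $1-150r/w$, one can choose a vector from each row so that their sum is within $\epsilon$ of $z$.*

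*Proof.* Let $p$ be the probability that a fixed choice succeeds. The target ball contains a cube of side $2\epsilon/\sqrt D$, and its points have norm at most $2r$. Since $D\le r$,
$$p\ge(2\epsilon/\sqrt D)^D(2\pi r)^{-D/2}e^{-2r}\ge\Bigl(\frac{\epsilon}{2r}\Bigr)^De^{-2r}\ge e^{-3r}.$$

We claim that two choices that agree in exactly $J$ rows both succeed with probability at most $e^{5J}p^2$. For $J=r$ this follows from the bound on $p$. For $J<r$, let $\theta=J/r$. At points $u,u'$ of the ball, the joint density of the two sums divided by the product of their densities is
$$(1-\theta^2)^{-D/2}\exp\Bigl(\frac{2\theta\langle u,u'\rangle-\theta^2(\|u\|^2+\|u'\|^2)}{2r(1-\theta^2)}\Bigr)\le(1-\theta)^{-D/2}e^{4J}.$$
By convexity, $-\ln(1-J/r)\le J\ln r/(r-1)$. Thus $(1-\theta)^{-D/2}\le e^J$, which proves the claim.

For two independent uniformly random choices, $J$ is binomial with parameters $r$ and $1/w$. The number $Y$ of successful choices therefore satisfies
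$$\mathbb P(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb E(Y^2)}\ge\Bigl(1+\frac{e^5-1}{w}\Bigr)^{-r}\ge1-\frac{150r}{w}.\qquad∎$$

We inspect the pools one at a time, and the target for each pool depends only on points inspected earlier. Lemma 9 is always used with $w=N^2$ and $r\le N$. For such $r$, the condition $r\ge3\beta^2D$ implies $r\ge D\ln(2r/\epsilon)$. The total failure probability over all pools is at most $150R^2/N=o(1)$.

After each selection, we shift one selected point by at most $\epsilon$ so that the target is met exactly. We work with the shifted points and undo the shifts at the end.

By standard Gaussian tail bounds, with probability $1-n^2e^{-\Omega(\beta^2)}=1-o(1)$, all distinct points $x,y$ of mean $0$ satisfy, even after these shifts,
$$\bigl|\|x\|^2-1\bigr|\le2\beta\sigma,\qquad|\langle x,y\rangle|\le2\beta\sigma.\tag{7}$$
We declare failure as soon as an inspected point violates (7). By Gershgorin's theorem, (7) implies that the Gram matrix of the active points has all eigenvalues at least $1/2$. The same then holds for the normalized sums $\Sigma C/\sqrt{|C|}$ of any disjoint sets of active points.

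This gives the following *selection rule*. Suppose a new block has size $r\ge3\beta^2D$. Then we may prescribe the inner products of its sum with $D$ such normalized sums of earlier points, provided the vector of prescribed values has norm at most $\sigma r/2$. Indeed, the prescription asks that the projection of the sum onto a fixed $D$-dimensional space be a fixed vector of norm at most $\sigma r$. We apply Lemma 9 to the projected points divided by $\sigma$.

**Ballast.** Suppose a cluster has $N$ points with sum $P$, and we add or remove a set $C$ of active points. Expanding the square shows that its energy changes by
$$\frac{\|P\pm\Sigma C\|^2}{N\pm|C|}-\frac{\|P\|^2}{N}=\frac{q(C)+h(C)}{N\pm|C|},\qquad h(x)=\|x\|^2\pm\Bigl(2\langle P,x\rangle-\frac{\|P\|^2}{N}\Bigr).\tag{8}$$
We call $h$ the *field* of the cluster. For the store cluster we use the minus sign, with $P$ its sum between increments. For the other clusters we use the plus sign, with $P$ the sum of the ballast. From now on, energies are measured by (8).

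**Lemma 10.** *Suppose the active points have been selected. For each of the $3g+2$ clusters with ballast, prescribe a function $h$ on the active points with $|h|\le N/(4R^5)$. Unless an application of Lemma 9 fails, the ballast can be selected so that these functions are the fields.*

*Proof.* Let $\alpha=1/(2R^5)$. By (8), it suffices to take $P=N\bar P$, where $\|\bar P\|^2=\alpha$ and
$$\langle\bar P,x\rangle=\frac\alpha2\pm\frac{h(x)-\|x\|^2}{2N}\qquad\text{for every active }x.$$
The right-hand sides have absolute value at most $\alpha$. The solution of these linear equations within the span of the active points thus has squared norm at most $2R^5\alpha^2=\alpha$. Since $d>R^5$, we can add an orthogonal vector to make the squared norm exactly $\alpha$.

The ballast must now consist of $r\in[N/2,N]$ points with a given sum $P'$. Here $P'=P$, except in the store cluster, where we subtract the sum of the catalyst. In both cases $\|P'\|\le N$.

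Round each coordinate of $P'$ toward zero to a multiple of $d$. The result is a sum of at most $N/\sqrt d\le r$ vectors $\pm de_i$, and we pad this list of means with zeros to length $r$. The rounding error has norm at most $d^{3/2}\le\sigma r$. For each entry of the list, take a separate row of $N^2$ pool points with that mean. Since $r\ge3\beta^2d$, Lemma 9 applies to their noise vectors divided by $\sigma$, and corrects the rounding error. ∎

We may therefore choose the fields after the active points. All field values not specified below are $0$.

**Memory.** Give a block $G$ of bit $j$ and value $z$ the weight $\omega(G)=z\,2^{j-1}\gamma\le2^{-\beta^2}$. We select the blocks of each bank level by level, from the bottom, subject to two conditions.

- (M1) If $G$ and $G'$ are distinct blocks of the same level, then $\langle\Sigma G,\Sigma G'\rangle=0$.
- (M2) If $x$ is a point of the same bank as $G$ but of a lower level, then $\langle\Sigma G,x\rangle$ equals $0$ when $x$ and $G$ are both left or both right, and equals $\omega(G)$ otherwise.

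A block in the $i$-th level of its bank has size $\beta^{4i}$ and is subject to at most $9\beta^{4i-3}$ conditions. The vector of prescribed values has norm at most $R2^{-\beta^2}\le\sigma$. Hence the selection rule applies.

We take the fields of the three clusters of a bank to be constant on each of its blocks $G$, and such that
$$q(G)+h(G)=\begin{cases}0&\text{in the left and right clusters,}\\ \omega(G)\,(N+n_G)&\text{in the middle cluster.}\end{cases}\tag{9}$$
Here $n_G$ is half the number of points of the bank whose level is at least that of $G$.

By (7), in each memory cluster we have $|q(C)|\le2\beta\sigma R^{1.8}$ and $\sum_x|h(x)|\le2\beta\sigma R^{1.8}+\sigma$. These fields are thus within the range of Lemma 10. Moreover, the total energy of the memory clusters always has absolute value at most $\sigma R^2/N$.

**Lemma 11.** *Let $0\le l\le gL$. Suppose that every bit $j$ above level $l$ shows a value $z_j$. Suppose also that every other memory point is in the work cluster, in the middle cluster of its bank, or in the cluster of its own side. Then the total energy of the memory clusters is*
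$$\gamma\sum_{j\text{ above level }l}z_j2^j+\psi,$$
*where $\psi$ depends only on the placement of the points of levels at most $l$. If $l=0$, then $\psi=0$.*

*Proof.* Let $C$ be the set of active points in a memory cluster, and let $C_0$ be its part in levels at most $l$. The number $|C|-|C_0|$ does not depend on the values $z_j$.

In a left or right cluster, all active points are of the same side. So (M1), (M2) and (9) give $q(C)+h(C)=q(C_0)+h(C_0)$.

In a middle cluster, consider a bit $j$ of this bank above level $l$, and let $G$ and $G'$ be its two blocks in $C$. They contribute the following terms to $q(C)+h(C)$.

- By (9), their own terms add up to $z_j2^j\gamma\,(N+n_G)$.
- By (M1), their cross terms with each other and with the other blocks of their level vanish.
- Exactly $|C|-n_G$ points $x\in C$ are of a lower level. By (M2), each gives the cross term $2\langle\Sigma G+\Sigma G',x\rangle=z_j2^j\gamma$.

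The total for bit $j$ is $z_j2^j\gamma\,(N+|C|)$. Once these totals are summed over $j$, the remaining terms are exactly $q(C_0)+h(C_0)$. Dividing by $N+|C|$ and summing over the clusters proves the lemma. ∎

Consider an increment of type $(l,r)$, and let $\psi_u$ be the change in memory energy caused by its first $u$ memory steps. By Lemma 11, $\psi_u$ depends only on $u$ and the type, and not on the higher bits. The case $l=0$ of the lemma gives $\psi_\mu=\gamma$. We also have $\psi_0=0$ and $|\psi_u|\le2\sigma R^2/N$.

**Catalyst.** It remains to distribute the gain $\gamma$ over the moves of an increment. Let $\gamma'=\gamma/R^4$.

**Lemma 12.** *The catalyst blocks can be chosen by the selection rule, and the fields $h_{\rm w}$ and $h_{\rm s}$ of the work and store clusters can be chosen within the range of Lemma 10, so that every move of every increment has gain at least $\gamma'$.*

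*Proof.* Measure the total energy relative to the beginning of the increment. After the last move it equals $\gamma$. We require it to equal $i\gamma'$ after the $i$-th move, for every move but the last. This suffices, since there are at most $R^4$ moves.

Let $h_{\rm w}$ vanish on the memory points and on $y_0$, and let $h_{\rm s}(y_0)=(N-1)\gamma'$. By (8), this meets the requirement for the first move of every increment.

Now fix a type. Let $X_u$ be the set of memory points in the work cluster after $u$ memory steps. It is empty for even $u$ and a singleton for odd $u$. Put $Y_t=\{y_1,\dots,y_t\}$ and
$$a_t=q(Y_t)+h_{\rm w}(Y_t),\qquad b_t=q(Y_t)+h_{\rm s}(Y_t).$$
The points $y_1,\dots,y_{\mu K}$ belong to this type only. We can therefore choose the numbers $a_t,b_t$ for $t\ge1$ freely, and recover the fields by taking differences.

When the work cluster holds $y_0$ and $Y_t$, and $u$ memory steps have been made, the energy is
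$$E(t,u)=\psi_u+\frac{a_t+2\langle\Sigma Y_t,y_0\rangle+2\langle\Sigma Y_t+y_0,\Sigma X_u\rangle}{N+t+1+|X_u|}+\frac{b_t+2\langle\Sigma Y_t,y_0\rangle+h_{\rm s}(y_0)}{N-t-1}.$$
When the work cluster holds $Y_t$ after $y_0$ has returned, the energy is
$$E'(t)=\gamma+\frac{a_t}{N+t}+\frac{b_t}{N-t}.$$
For each $t\in[\mu K]$, our requirements prescribe $E'(t)$ and $E(t,\lceil t/K\rceil-1)$. If $t=uK$, they also prescribe $E(t,u)$. There are no other requirements, and all prescribed values lie in $[0,\gamma]$.

Prescribing $E'(t)$ and one value $E(t,u)$ gives a linear system for $(a_t,b_t)$ with determinant
$$-\frac{2N+|X_u|(N-t)}{(N+t+1+|X_u|)(N-t-1)(N+t)(N-t)}=-\Theta(N^{-3}).$$
Its inverse therefore has entries $O(N^2)$.

First consider $t=uK$, where there are three requirements. One of $X_{u-1}$ and $X_u$ is empty, and the other is a singleton $\{x\}$. We will ensure that $\langle\Sigma Y_t,y_0\rangle=0$. The requirement belonging to the empty set and the requirement on $E'(t)$ then determine $a_t$ and $b_t$ in terms of the memory alone, and
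$$a_t,b_t=O(N^2\cdot\sigma R^2/N)=O(N\sigma R^2).$$
Subtracting the requirements on $E(t,u-1)$ and $E(t,u)$ shows that the third requirement assigns a value of order $O(\sigma R^2/N)$ to
$$\frac{a_t+2\langle\Sigma Y_t+y_0,x\rangle}{N+t+2}-\frac{a_t}{N+t+1}.$$
It is thus equivalent to $\langle\Sigma Y_t,x\rangle=\tau_u$, where $\tau_u=O(\sigma R^2)$ depends only on the memory points and $y_0$.

We now select the catalyst blocks in order. The $u$-th block is chosen so that $\Sigma Y_{uK}$ has inner product $\tau_u$ with $x$, and inner product $0$ with $y_0$ and with every other memory point. This prescribes at most $R$ inner products for the sum of the block. At most two of them are nonzero, and these are $O(\sigma R^2)$. Since the block has size $K=R^3$, the selection rule applies.

For every other $t$ there are only two requirements, and we solve the linear system. By (7), the inner products that occur in it are $O(\sigma R^4)$, so $a_t,b_t=O(N\sigma R^4)$. Also $q(Y_t)-q(Y_{t-1})=O(\sigma R^4)$. All field values are therefore $O(N\sigma R^4)=O(N/R^6)$, which is within the range of Lemma 10 for large $\beta$. ∎

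*Proof of Theorem 1.* With probability $1-o(1)$, (7) holds and all selections succeed. By Lemma 12, every move of the sequence of Section 3.1 then has gain at least $\gamma'$ on the shifted points. The clusters involved have sums of norm $O(N)$, so undoing the shifts changes each gain by at most $R^{O(1)}\epsilon<\gamma'$. The sequence is therefore improving on the actual points, and
$$T\ge2^{gL\beta}-1.$$
Since $g\ge k/8$ and $180\beta\le\log_2n\le201\beta$, this is $n^{\Omega(k\log n/\log\log n)}$ with an absolute implied constant.

Finally, scale the instance by $1/(2d)$ and translate its means into $[0,1]^d$. This preserves improving sequences, and the standard deviation becomes $1/(2d^{3/2})\ge1/n$. If the means are required to be distinct, we can separate them by such small amounts that the distribution of the instance changes by $o(1)$ in total variation. ∎
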